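# Sound Ontology Completion from Analogies with Independent Errors

Claude

*Autonomous unpublished manuscript*

**Abstract.** Analogies can supply rules that are missing from an ontology, but they have to be learned from data, and one wrong analogy can make many concepts unsatisfiable. We show that, under the semantics of Schockaert, Ibáñez-García and Gutiérrez-Basulto, analogies can correct one another. Take any $m$ candidate analogies between $n$ concepts. Each is judged once by an oracle that errs independently, accepts all false candidates at the same rate, and accepts true ones at a rate that is higher by a constant. We give a polynomial-time algorithm that, with high probability, keeps *no false candidate at all*, and that loses only $\tilde O(\sqrt{mn})$ true ones in expectation. Every rule derived from a correct ontology and the kept analogies is then correct. Under the planted clique hypothesis, the exponent is optimal for polynomial time. If false candidates are accepted at varying rates, the algorithm remains sound. In that case about $n^2$ candidates suffice for a loss of $o(m)$ in polynomial time, and are needed if sparse noisy linear equations are hard. Unconditionally, the $\tilde O(\sqrt{mn})$ guarantee is impossible under the weak variant of the semantics, and for betweenness assertions.

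## 1 Introduction

Ontologies are rarely complete, and several methods predict their missing rules from external knowledge about concepts. Ibáñez-García et al. [2020] gave a model-theoretic account of one such method, which relies on conceptual betweenness. Schockaert et al. [2021] did the same for analogies. Their logic $\mathcal{EL}^{ana}_\bot$ has assertions $A\triangleright B::C\triangleright D$, read as "$A$ is to $B$ what $C$ is to $D$", with which known rules can be translated and extrapolated. These assertions are meant to come from language models or word embeddings, so some of them will be wrong. How to cope with this was left open, and high accuracy alone does not solve the problem.

**Example 1** (One wrong analogy). Consider the TBox
$$\textit{Puppy}\sqsubseteq\textit{Dog}\qquad \textit{Horse}\sqcap\textit{Sheep}\sqsubseteq\bot$$
together with the assertions
$$\textit{Puppy}\triangleright\textit{Foal}::\textit{Dog}\triangleright\textit{Horse}\qquad \textit{Puppy}\triangleright\textit{Lamb}::\textit{Dog}\triangleright\textit{Sheep}.$$
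Rule translation yields $\textit{Foal}\sqsubseteq\textit{Horse}$ and $\textit{Lamb}\sqsubseteq\textit{Sheep}$. Adding the wrong assertion $\textit{Puppy}\triangleright\textit{Foal}::\textit{Dog}\triangleright\textit{Sheep}$ makes *Foal* unsatisfiable. The same then holds for *Puppy*, for *Lamb*, and for every concept that a chain of analogies maps them to.

We therefore need to remove *all* wrong analogies while keeping most of the right ones. Repeating a question does not help, since a fixed model repeats its mistakes. The evidence has to come from the way different analogies constrain each other.

The aim of this paper is to show that such evidence is plentiful and can be used efficiently, provided that the errors are independent. The table gives the worst-case number $m$ of candidates over $n$ concepts at which it becomes possible to remove all false ones, with high probability, and lose only $o(m)$ true ones. Factors $n^{o(1)}$ are ignored. True candidates are assumed to be accepted more often than false ones by a constant margin, and *uniform* means that all false ones are accepted at the same rate.

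| Assertions | Oracle | Time | Candidates |
|---|---|---|---|
| analogies | uniform | polynomial | $n$ |
| analogies | general | unbounded | $n$ |
| analogies | general | polynomial | $n^2$ (lower bound conditional) |
| analogies, weak semantics | uniform | unbounded | at least $n^2$ |
| betweenness | uniform | unbounded | at least $n^3$ |

The first row is our main result. It assumes nothing about the TBox, the number of features or domains, or the choice of candidates. In particular, it applies when no two candidates share a pair of concepts.

Work on completing and debugging ontologies has mostly assumed an infallible oracle (see [Lambrix, 2019]). Our noise models come from learning theory [Angluin and Laird, 1988; Massart and Nédélec, 2006], where two lines of work are closest to ours. The first recovers a partition from noisy edge labels [Makarychev et al., 2015; Guédon and Vershynin, 2016]. An analogy can be viewed as an edge between two *pairs* of concepts, but this gives up to $n^2$ vertices and helps only if pairs recur. The second learns halfspaces under noise [Blum et al., 1998; Diakonikolas et al., 2021]. By Section 3.2, the true analogies form a halfspace in $\Theta(n^2)$ dimensions. Both routes thus lead to at least quadratically many candidates, and both bound an error rate without excluding false positives. Predictors that never make a false claim were studied by Rivest and Sloan [1988] and, using linear spans of examples, by Khani et al. [2016]. Our algorithm borrows spectral filtering from robust statistics [Diakonikolas et al., 2016] and leverage scores from graph sparsification [Spielman and Srivastava, 2011].

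## 2 Background

We recall the parts of $\mathcal{EL}^{ana}_\bot$ [Schockaert et al., 2021] that we need.

**Syntax.** The logic extends $\mathcal{EL}_\bot$ with *natural concepts*. These are built from natural concept names using $\sqcap$, the in-between operator $\bowtie$, and existential restrictions over designated *intra-domain* roles. A TBox consists of concept inclusions and *analogy assertions* $A\triangleright B::C\triangleright D$ between natural concepts.

**Semantics.** A *domain constrained interpretation* $\mathfrak I$ adds the following to a classical interpretation $\mathcal I$:

- a finite set of features $\mathcal F$, partitioned into *domains* $\mathcal F_1,\dots,\mathcal F_k$;
- a set $\pi(d)\subseteq\mathcal F$ for each individual $d$;
- a family of forbidden feature sets, one of which is $\mathcal F$;
- an equivalence relation $\sim$ on $\{1,\dots,k\}$, with a bijection $\sigma_{(s,t)}:\mathcal F_s\to\mathcal F_t$ whenever $s\sim t$.

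A feature set is *consistent* if it has no forbidden subset. Five conditions are imposed:

1. Every $\pi(d)$ is consistent.
2. Every consistent set equals some $\pi(d)$.
3. $\sigma_{(t,s)}=\sigma_{(s,t)}^{-1}$ and $\sigma_{(t,u)}\circ\sigma_{(s,t)}=\sigma_{(s,u)}$.
4. The bijections map consistent sets to consistent sets.
5. If $s\sim t$ and $s\ne t$, then $\{f,g\}$ is forbidden for all $f\in\mathcal F_s$ and $g\in\mathcal F_t$.

The *weak semantics* omits Condition 5.

The features of a concept are $\varphi(C)=\bigcap\{\pi(d)\mid d\in C^{\mathcal I}\}$, with $\varphi(C)=\mathcal F$ if $C$ is empty. Its domains are $\delta(C)=\{i\mid\varphi(C)\cap\mathcal F_i\neq\emptyset\}$. A natural concept $C$ must contain every individual that has all features in $\varphi(C)$. The concept $A\bowtie C$ consists of the individuals that have all features in $\varphi(A)\cap\varphi(C)$. For an intra-domain role $r$, the concept $\exists r.C$ consists of those that have all features in $\kappa_r(\varphi(C))$. Here $\kappa_r$ acts within each domain, commutes with the bijections, and maps non-empty sets to non-empty sets.

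Let $U$ be a set of pairs $(s,t)$ with $s\sim t$, whose sources are distinct and whose targets are distinct. The *domain translation* $\sigma_U$ acts as $\sigma_{(s,t)}$ on $\mathcal F_s$ for each $(s,t)\in U$, and fixes all other features. It belongs to $\mu(A,B)$ if
$$\varphi(B)=\sigma_U(\varphi(A)),\qquad \mathit{src}(U)\subseteq\delta(A),\qquad \mathit{tgt}(U)\cap(\delta(A)\setminus\mathit{src}(U))=\emptyset. \tag{1}$$
The assertion $A\triangleright B::C\triangleright D$ holds if $\mu(A,B)\cap\mu(C,D)\ne\emptyset$.

## 3 Noisy Analogies

### 3.1 Desiderata for Cleaning

We are given a list $\mathcal A$ of $m$ analogy assertions, called *candidates*. Their arguments are $n\le4m$ natural concepts, which may be complex. An unknown *intended interpretation* $\mathfrak I$ divides the list into the true candidates $\mathcal A^+$ and the false candidates $\mathcal A^-$.

**Definition 1.** An *$(\alpha,\gamma)$-oracle*, with $\gamma>0$, gives each candidate $x$ one verdict $y_x\in\{0,1\}$. The verdicts are independent, and the rates $p_x=\Pr[y_x=1]$ satisfy
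$$p_x\le\alpha\ \text{ for }x\in\mathcal A^-,\qquad p_x\ge\alpha+\gamma\ \text{ for }x\in\mathcal A^+.$$
Let $q$ be the largest rate of a false candidate, or $0$ if there is none. The *spread* of the oracle is $H=\sum_{x\in\mathcal A^-}(q-p_x)$. The oracle is *uniform* if $H=0$.

For instance, independent verdicts that are each right with probability at least $0.51$ form a $(0.5,0.01)$-oracle. Note that uniformity does not constrain the rates of true candidates.

**Definition 2.** A *cleaner* is a randomised algorithm that receives $\mathcal A$, the verdicts and rational numbers $\alpha,\gamma,\eta$, where $0<\eta<1$, and returns a set $\mathcal B\subseteq\mathcal A$. It is *$\eta$-sound* if $\Pr[\mathcal B\subseteq\mathcal A^+]\ge1-\eta$ for every list, intended interpretation and $(\alpha,\gamma)$-oracle. Its *loss* is $\mathbb E\,|\mathcal A^+\setminus\mathcal B|$.

We want a cleaner that is sound, has a small loss and runs in polynomial time. It is not told $q$ or the rates $p_x$.

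### 3.2 Analogy Assertions as Linear Constraints

Write $f\approx g$ if $g=\sigma_{(s,t)}(f)$ for some $s\sim t$. By Condition 3, this is an equivalence relation. The *shape* of a non-empty concept $C$ is the set of $\approx$-classes that meet $\varphi(C)$. Empty concepts are given a separate shape of their own.

**Proposition 1.** *A domain constrained interpretation satisfies $A\triangleright B::C\triangleright D$ iff $A$ and $B$ have the same shape, $C$ and $D$ have the same shape, and*
$$\delta(A)\setminus\delta(B)=\delta(C)\setminus\delta(D),\qquad\delta(B)\setminus\delta(A)=\delta(D)\setminus\delta(C).\tag{2}$$

Condition (2) is the classical analogical proportion between sets. As is well known [Prade and Richard, 2013], it amounts to the equation $\mathbf 1_{\delta(A)}-\mathbf 1_{\delta(B)}=\mathbf 1_{\delta(C)}-\mathbf 1_{\delta(D)}$ between indicator vectors. Let $e_A\in\mathbb R^n$ be the unit vector of the concept $A$. We represent the assertion $x=(A\triangleright B::C\triangleright D)$ by
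$$v_x=(e_A-e_B,\;e_C-e_D)\in\mathbb Z^{2n}.$$

**Proposition 2.** *Let $x$ be false in $\mathfrak I$. There is some $w\in\mathbb Z^{2n}$ with $w\cdot v_x\neq0$ such that $w\cdot v_{x'}=0$ for every true assertion $x'$ and $|w\cdot v_{x'}|\le2$ for every assertion $x'$. In particular, a set of assertions entails every assertion whose vector lies in the span of their vectors.*

**Example 2** (C-transitivity). Subtracting the vector of $C_1\triangleright D_1::D_2\triangleright C_2$ from that of $C_1\triangleright E_1::E_2\triangleright C_2$ gives the vector of $D_1\triangleright E_1::E_2\triangleright D_2$. This recovers the C-transitivity rule of Schockaert et al. [2021].

Among any $2n+1$ assertions, one is therefore entailed by the others. The dependencies may be long, so we cannot check them one at a time. The cleaner will use all of them at once.

## 4 Cleaning Analogy Assertions

Throughout, let $\ell=\lceil\log_2(32m^3/\eta)\rceil$.

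**Theorem 1.**

(a) *There is a polynomial-time $\eta$-sound cleaner whose loss, for every uniform $(\alpha,\gamma)$-oracle, is*
$$O\big(\ell^{5/2}\sqrt{mn}\,/\gamma\big).$$

(b) *For each rational $\theta\in(0,\gamma/2]$ there is an $\eta$-sound cleaner, running in time polynomial in the input size and $1/\theta$, whose loss for every $(\alpha,\gamma)$-oracle is at most*
$$\frac4\gamma\big(H+\theta|\mathcal A^-|\big)+O\Big(\frac{n\ell^5}{\gamma\theta^4}\Big).$$

The hidden constants are absolute. The cleaner in (a) is sound even if the oracle is not uniform. For fixed $\gamma$ and $\eta$, its loss on uniform oracles is $o(m)$ once $m/(n\log^5n)\to\infty$.

The proof uses the semantics only through Proposition 2. The theorem therefore also holds for classical analogical proportions between unknown sets, whose defining equations give vectors $w$ of the same kind.

### 4.1 The Cleaner

A vector $w$ as in Proposition 2 has a non-zero product only with false candidates. If we weight each candidate by $(w\cdot v_x)^2$, the average acceptance rate is thus at most $q$. The cleaner looks for weightings with a low acceptance rate and rejects the candidates that carry them.

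Two precautions are needed. A weighting may rest on so few candidates that its rate cannot be estimated, so we rescale the candidates according to their leverage. Moreover, candidates that were selected by their own verdicts look better than they are, so every round reads fresh verdicts.

**Parameters.** Given rationals $\lambda\in(0,\frac12]$ and $h\in(0,1]$, let
$$R=\lceil4\ell/\lambda\rceil,\qquad N=4R,\qquad\Lambda=2N\ell,\qquad a_0=h\lambda/\Lambda.$$
Each candidate receives an independent, uniformly random label from $\{1,\dots,N\}$.

**Runs.** A *run* starts with $S=\mathcal A$ and has $2R$ rounds. It uses one label per round, going through either $1,\dots,2R$ or $2R+1,\dots,4R$. The *batch* of a round consists of the members of $S$ with that round's label. Round $j$ has a *baseline* $b\in[0,\alpha]$ and proceeds as follows.

1. Let $L=\sum_{x\in S}v_xv_x^\top$. Working in the range of $L$, put $u_x=L^{-1/2}v_x$. Then
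$$\sum_{x\in S}u_xu_x^\top=I,\qquad\|u_x\|\le1,\qquad\sum_{x\in S}\|u_x\|^2\le2n.\tag{3}$$
Let $a_x\le1$ be the least integer power of two with $a_x\ge\max(\|u_x\|,a_0)$.

2. Compute
$$\hat M=(N-j+1)\sum_{x\text{ in the batch}}\frac{y_x-b}{a_x}\,u_xu_x^\top.$$

3. Set $z_x=1$ for all $x\in S$. For a positive semidefinite matrix $Q$ of trace $1$, write $Q(x)=u_x^\top Qu_x$ and
$$g(Q)=\max\Big\{\frac{\operatorname{tr}(Q\hat M)}{2\Lambda},\ \frac1\lambda\sum_{x\in S}(1-z_x)Q(x)\Big\}.$$
Find such a $Q$ that minimises $g$ up to an additive error of $\frac12$. If $g(Q)\le1$, *update* every $z_x$ to $z_x(1-Q(x)/a_x)$ and minimise again. Otherwise go to Step 4.

4. *Reject* each $x\in S$ independently with probability $r_x=1-z_x$. Remove the rejected candidates and the batch from $S$.

If $L=0$, the round only removes the batch. By (3), we have $\sum_xQ(x)=1$ and $Q(x)\le\|u_x\|^2\le a_x$, so the numbers $z_x$ stay in $[0,1]$.

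**Output.** For each $\beta\in\{i\alpha/m\mid0\le i\le m\}$ the cleaner performs two runs, one for each half of the labels. These runs use the baseline $\beta$ in their first $R$ rounds and the baseline $\alpha$ in their last $R$ rounds. The output $\mathcal B$ is the union of the final sets $S$.

The value $\beta$ is a guess for $q$. The last $R$ rounds ensure soundness when the guess is wrong.

### 4.2 Properties of the Cleaner

**Soundness and Loss.** Theorem 1 rests on the following two results.

**Proposition 3.** *If $R$ consecutive rounds of a run use a baseline $b\ge q$, then the probability that $S$ contains a false candidate after these rounds is at most $\eta/(8m)$.*

**Proposition 4.** *Consider a run with $q\le\beta\le q+1/m$, and suppose that $\beta-p_x\le h$ for all false $x$. Let $W$ be the expected number of candidates that it rejects, and $W^+$ the expected number of true candidates that it rejects. Then*
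$$\gamma W^+\le H+R+2+32\Lambda\sqrt{RnW}+16h\lambda W.$$

**Ontology Completion.** The cleaner never consults the TBox, and its output can be passed to any sound reasoner.

**Corollary 1.** *Let $\mathfrak I$ be a model of a TBox $\mathcal T$, and let $\mathcal B$ be the output of an $\eta$-sound cleaner. With probability at least $1-\eta$, every consequence of $\mathcal T\cup\mathcal B$ holds in $\mathfrak I$. Moreover, consider a set of inclusions, each derived from $\mathcal T$ and some true candidates, such that no candidate is used for more than $c$ of them. The expected number of these inclusions that $\mathcal T\cup\mathcal B$ fails to entail is at most $c$ times the loss.*

The first guarantee covers all derivations at once, however often they apply lifting, translation, extrapolation or interpolation. The output also generalises to analogies that were never judged.

**Corollary 2.** *Let the candidates be drawn independently from any distribution on assertions over $n$ concepts, and judged by a uniform $(\alpha,\gamma)$-oracle. Let $\mathcal B$ be the output of the cleaner from Theorem 1(a). The probability that a further assertion from this distribution is true but not entailed by $\mathcal B$ is $O(\ell^{5/2}\sqrt{n/m}/\gamma)$.*

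### 4.3 General Oracles and Computational Limits

The spread $H$ in Theorem 1(b) can be a constant fraction of $m$. This term can be removed at the cost of more time or more candidates.

**Theorem 2.** *There are $\eta$-sound cleaners with the following loss for every $(\alpha,\gamma)$-oracle:*

(a) *$O(n\ell^5/\gamma^5)$, with no bound on the running time;*

(b) *$O(n\sqrt m/\gamma^2+n\ell^5/\gamma^5)$, in time polynomial in the input size and $1/\gamma$.*

The gaps between Theorem 2(a) and the polynomial-time bounds are explained by two standard, unproved hypotheses. Each says that, for every $\varepsilon\in(0,\frac12)$, no randomised polynomial-time test tells two distributions apart with an advantage that is bounded away from zero.

**Planted clique** (see [Brennan et al., 2018]). One distribution is the random graph $G(k,\frac12)$. The other adds a clique on $\lfloor k^{1/2-\varepsilon}\rfloor$ random vertices.

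**Sparse noisy equations** (see [Bangachev et al., 2024], who give low-degree evidence for every modulus). There are $\lfloor n^{2-\varepsilon}\rfloor$ equations in $n$ variables over $\mathbb F_3$. Each has four distinct random variables with random coefficients $\pm1$. In one distribution, the right-hand sides are uniformly random. In the other, a random assignment is fixed, and each right-hand side independently is its value under that assignment with probability $\frac12$ and is uniformly random otherwise.

**Theorem 3.** *Let $\varepsilon\in(0,\frac12)$, and consider polynomial-time $\frac1{10}$-sound cleaners.*

(a) *Under the planted clique hypothesis, none has loss $O((mn)^{1/2-\varepsilon})$ for all uniform $(\frac12,\frac12)$-oracles. For each $c\in(0,1]$, this holds already for lists with $m=\Theta(n^{1+c})$.*

(b) *Under the sparse noisy equations hypothesis, none has loss $o(m)$ for all $(\frac12,\frac16)$-oracles and all lists of $m=\lfloor n^{2-\varepsilon}\rfloor$ candidates over at most $n$ concepts.*

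### 4.4 Alternative Semantics

Schockaert et al. [2021] justify Condition 5 by the inference patterns that fail without it. It is also needed for cleaning. Definitions 1 and 2 make sense for the weak semantics, and for *betweenness assertions* $B\sqsubseteq A\bowtie C$, which are likewise meant to be learned from data.

**Theorem 4.** *Let each verdict be right with probability $\frac23$, independently, and let $n$ be a multiple of $12$. In each of the following cases, there are $m$ distinct candidates over $n$ concept names and an intended interpretation for which every $\eta$-sound cleaner has loss at least $(1-2\eta)m$:*

(a) *analogy assertions, with $m=n/4$;*

(b) *analogy assertions under the weak semantics, with $m=n^2/16$;*

(c) *betweenness assertions, with $m=n^3/27$.*

These bounds hold regardless of running time. The interpretations that witness them are given in Appendix B.

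## 5 Conclusions

We have shown that unreliable analogies can support sound reasoning without any change to the logic. When errors are independent and false analogies are accepted at a common rate, polylogarithmically many verdicts per concept suffice to remove every false candidate in polynomial time, with high probability, while losing a vanishing fraction of the list. This depends on the disjointness of analogous domains, and it fails for betweenness.

Two limitations remain. The constants and logarithmic factors in our bounds are large, so a practical cleaner would need a tighter analysis. In addition, the errors of a language model may be correlated, for instance through ambiguous concept names. Some restriction on correlations is unavoidable, because an oracle could answer consistently with a different interpretation. Which restrictions suffice is open.

## A Proofs

### Proof of Proposition 1

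Deleting pairs $(s,s)$ from $U$ preserves both $\sigma_U$ and (1), so we assume that there are none. Then $\sigma_U$ determines $U$.

First let $A$ and $B$ be non-empty. By Conditions 1 and 5, each of $\delta(A)$ and $\delta(B)$ meets every $\sim$-class at most once. Suppose that $U$ satisfies (1). Since $\sigma_U$ preserves $\approx$-classes, $A$ and $B$ have the same shape. Each $s\in\delta(A)$ must be sent to the unique $t\in\delta(B)$ with $s\sim t$, and $U$ has no sources outside $\delta(A)$. Hence $U$ equals
$$U_{AB}=\{(s,t)\mid s\in\delta(A)\setminus\delta(B),\ t\in\delta(B)\setminus\delta(A),\ s\sim t\}.$$
Conversely, suppose that the shapes agree. Then $\delta(A)$ and $\delta(B)$ meet the same $\sim$-classes, so $U_{AB}$ matches $\delta(A)\setminus\delta(B)$ bijectively with $\delta(B)\setminus\delta(A)$. An $\approx$-class has at most one feature in each domain. Thus $\sigma_{U_{AB}}$ maps each feature of $A$ to the feature of $B$ in the same class, and (1) holds.

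Next, recall that a concept is empty iff its feature set is $\mathcal F$. If $A$ is empty, then (1) forces $\mathit{tgt}(U)=\mathit{src}(U)$. So $\sigma_U$ permutes $\mathcal F$, and $B$ is empty. If $B$ is empty, then (1) gives $|\varphi(A)|\ge|\mathcal F|$, so $A$ is empty. Thus $\mu(A,B)\ne\emptyset$ always implies equal shapes.

It remains to show that, when both pairs have equal shapes, the assertion is equivalent to (2).

- If no concept is empty, the assertion says that $U_{AB}=U_{CD}$, which is (2).
- If all four are empty, then $U=\emptyset$ witnesses the assertion, and (2) holds.
- Suppose that only $A$ and $B$ are empty. The only possible witness is $U_{CD}$, whose sources and targets are disjoint. It satisfies (1) for $(A,B)$ iff it is empty, that is, iff $\delta(C)=\delta(D)$. This is (2). The remaining case is symmetric. ∎

### Proof of Proposition 2

Let $x=(A\triangleright B::C\triangleright D)$. If $A$ and $B$ differ in shape, take $w=(\chi,0)$, where $\chi\in\{0,1\}^n$ indicates the concepts with the shape of $A$. If $C$ and $D$ differ in shape, take $w=(0,\chi)$, where $\chi$ indicates the shape of $C$. Otherwise (2) fails at some domain $i$. Take $w=(\chi,-\chi)$, where $\chi$ indicates the concepts $E$ with $i\in\delta(E)$. In each case, Proposition 1 gives the stated properties. They show that the vector of a false assertion is never in the span of the vectors of true ones. ∎

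### Proof of Proposition 3

Fix a run. The *history* before a round consists of the sets of candidates with each label used so far in this run, the verdicts on those candidates, and the earlier rejections. It determines $S$. Given the history before round $j$, the members of $S$ enter the batch independently with probability $1/(N-j+1)$. Their verdicts are independent of this and still have their original joint distribution. Hence $\hat M$ has conditional mean
$$M=\sum_{x\in S}\frac{p_x-b}{a_x}\,u_xu_x^\top.$$
Call the round *good* if $\|\hat M-M\|\le\Lambda$ in operator norm.

**Lemma 1.** *Given any history, the round is good with probability at least $1-1/(2m)$.*

*Proof.* We use the matrix Bernstein inequality [Tropp, 2012]. For independent, centred, symmetric $d\times d$ matrices $Y_x$ with $\|Y_x\|\le K$ and $\|\sum_x\mathbb EY_x^2\|\le V$, it states that
$$\Pr\Big[\big\|\textstyle\sum_xY_x\big\|\ge t\Big]\le2d\exp\Big(-\dfrac{t^2/2}{V+Kt/3}\Big).$$
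Let $Z_x$ be the contribution of $x$ to $\hat M$, and let $Y_x=Z_x-\mathbb EZ_x$. Since $a_x\ge\|u_x\|$, we have $\|Y_x\|\le2N$ and
$$\sum_x\mathbb EY_x^2\preceq\sum_x\mathbb EZ_x^2\preceq N\sum_x\frac{\|u_x\|^2}{a_x^2}u_xu_x^\top\preceq NI.$$
Moreover, $d\le2n\le8m$ and $N+2N\Lambda/3\le N\Lambda$. The probability of a bad round is thus at most $16m\,e^{-\Lambda/(2N)}=16m\,e^{-\ell}\le1/(2m)$. ∎

**Lemma 2.** *Let $J$ be the number of updates in a round, and let $r=\sum_{x\in S}r_x$. Then $J\le2m$ and $J\le4\sqrt{2nr}+4a_0r$.*

*Proof.* An update lowers $z_x$ by $\Delta_x=z_xQ(x)/a_x$. Since $g(Q)\le1$,
$$\sum_xa_x\Delta_x=\sum_xz_xQ(x)\ge1-\lambda\ge\tfrac12.$$
Hence Step 3 ends, and $J\le2\sum_xa_xr_x\le2m$. For the second bound, use $a_x\le2\|u_x\|+2a_0$. By Cauchy–Schwarz, (3) and $r_x^2\le r_x$, we have $\sum_x\|u_x\|r_x\le\sqrt{2nr}$. ∎

Now fix a false candidate $x_0$ and its vector $w$ from Proposition 2. Define
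$$\Phi=\sum_{x\in S}(w\cdot v_x)^2.$$
This quantity never increases and is at most $4m$. It is at least $1$ as long as $x_0\in S$.

Consider a round with $b\ge q$ and $\Phi>0$. The vector $\tilde w=L^{1/2}w/\sqrt\Phi$ has unit length, and $Q^*=\tilde w\tilde w^\top$ satisfies $Q^*(x)=(w\cdot v_x)^2/\Phi$. This vanishes on true candidates, so $\operatorname{tr}(Q^*M)\le0$. In a good round, the first term of $g(Q^*)$ is therefore at most $\frac12$. When Step 3 ends, the minimum of $g$ exceeds $\frac12$. It follows that
$$\sum_xr_xQ^*(x)>\lambda/2.$$
So in a good round, Step 4 removes at least a fraction $\lambda/2$ of $\Phi$ in expectation. By Lemma 1, the expected value of $\Phi$ after the round, given the history, is at most $(1-\lambda/4)\Phi$.

After $R$ such rounds, $\Pr[x_0\in S]\le\mathbb E\Phi\le4m\,e^{-\ell}$. A union bound over $x_0$ gives $4m^2e^{-\ell}\le\eta/(8m)$. ∎

### Proof of Proposition 4

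We first bound the damage done in one round. Write $S^+$ and $S^-$ for the true and false members of $S$.

**Lemma 3.** *In a good round in which $0\le b-p_x\le h$ for all $x\in S^-$,*
$$\gamma\sum_{x\in S^+}r_x\le\sum_{x\in S^-}(b-p_x)r_x+16\Lambda\sqrt{2nr}+16h\lambda r.$$

*Proof.* Consider one update. We have $\operatorname{tr}(Q\hat M)\le2\Lambda$, and hence $\operatorname{tr}(QM)\le3\Lambda$. True candidates satisfy $p_x-b\ge\gamma$, so
$$\gamma\sum_{x\in S^+}\Delta_x\le\gamma\sum_{x\in S^+}\frac{Q(x)}{a_x}\le3\Lambda+\sum_{x\in S^-}(b-p_x)\frac{Q(x)}{a_x}.$$
Now $Q(x)/a_x=\Delta_x+(1-z_x)Q(x)/a_x$. Since $g(Q)\le1$, the second summands add up to at most $\lambda/a_0=\Lambda/h$. Therefore
$$\gamma\sum_{x\in S^+}\Delta_x\le\sum_{x\in S^-}(b-p_x)\Delta_x+4\Lambda.$$
Sum this over the $J$ updates and apply Lemma 2. ∎

Lemma 3 applies to every good round among the first $R$. It also applies to every good round among the last $R$, unless a false candidate survives the first $R$. By Proposition 3, that event contributes at most $1$ to $W^+$. By Lemma 1, bad rounds contribute at most $2R\cdot m/(2m)=R$.

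We sum Lemma 3 over the remaining rounds and take expectations. A candidate is rejected at most once, so the terms for false candidates add up to at most
$$\sum_{x\in\mathcal A^-}(\beta-p_x)\le H+1.$$
Let $r^{(j)}$ be the value of $r$ in round $j$. Then $\sum_j\mathbb Er^{(j)}=W$, and concavity gives $\sum_j\mathbb E\sqrt{r^{(j)}}\le\sqrt{2RW}$. Since $\gamma\le1$, the claimed bound follows. ∎

### Proof of Theorem 1

*Soundness.* There are at most $2(m+1)\le4m$ runs, and each ends with $R$ rounds at the baseline $\alpha\ge q$. By Proposition 3, the output contains a false candidate with probability at most $\eta/2$.

*Loss.* Some guess $\beta$ lies in $[q,q+1/m]$. The label of a candidate is used by only one of the two runs for this guess. A true candidate that is missing from $\mathcal B$ must therefore have been rejected by the other run. So the loss is at most the sum of $W^+$ over these two runs.

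For (a), take $\lambda=\frac12$ and $h=1/m$, so that $R=O(\ell)$ and $\Lambda=O(\ell^2)$. For a uniform oracle, Proposition 4 applies with $H=0$. As $W\le m$, we get
$$\gamma W^+\le R+10+32\Lambda\sqrt{Rnm}=O(\ell^{5/2}\sqrt{mn}).$$

For (b), take $\lambda=\theta/32$ and $h=1$, so that $\Lambda^2R=O(\ell^5/\theta^3)$. We have $16h\lambda W=\theta W/2$ and
$$32\Lambda\sqrt{RnW}\le\theta W/2+512\Lambda^2Rn/\theta.$$
As $W\le W^++|\mathcal A^-|$, Proposition 4 gives
$$(\gamma-\theta)W^+\le H+\theta|\mathcal A^-|+O(n\ell^5/\theta^4).$$
The bound follows from $\gamma-\theta\ge\gamma/2$.

*Running time.* There are $O(mR)$ rounds, each with at most $2m$ updates. The square roots are only notation. After dropping redundant coordinates, $L$ is an invertible integer matrix and $\|u_x\|^2=v_x^\top L^{-1}v_x$. With $Q'=L^{-1/2}QL^{-1/2}$, we have $Q(x)=v_x^\top Q'v_x$. Step 3 thus minimises the maximum of two rational linear functions over $\{Q'\succeq0\mid\operatorname{tr}(Q'L)=1\}$, to constant additive accuracy. Within its affine hull, this set has explicit inner and outer balls of polynomial bit length, so the ellipsoid method takes polynomial time [Grötschel et al., 1988]. Since $z_x\in[0,1]$, one polynomial bound on the precision of $Q'$ serves for all updates. Each $z_x$ is then a product of at most $2m$ rationals of polynomial length. ∎

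### Proofs of Corollaries 1 and 2

If $\mathcal B\subseteq\mathcal A^+$, then $\mathfrak I$ is a model of $\mathcal T\cup\mathcal B$. Each lost candidate affects at most $c$ of the given derivations. This proves Corollary 1.

For Corollary 2 we use a sample compression argument [Littlestone and Warmuth, 1986]. We may assume that $2n\le m$. For a set $I$ of at most $2n$ positions in the list, call an assertion *missed by $I$* if it is true and its vector is outside the span of the vectors at these positions. Let $P_I$ be the probability of drawing such an assertion, and let $K_I$ be the number of such candidates.

The candidates outside $I$ are independent of those in $I$. Apply Hoeffding's inequality, with a union bound over the at most $(m+1)^{2n}$ sets $I$. With probability at least $1-1/m$, every $I$ satisfies
$$mP_I\le K_I+2n+\sqrt{m(2n+1)\ln(m+1)}.$$
Choose $I$ to be a basis among the vectors of $\mathcal B$, so that $K_I\le|\mathcal A^+\setminus\mathcal B|$. By Proposition 2, every true assertion that $\mathcal B$ does not entail is missed by $I$. Taking expectations and applying Theorem 1(a) gives the claim. ∎

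### Proof of Theorem 2

Split $\mathcal A$ into $\mathcal A_1$ and $\mathcal A_2$ by fair coins. Suppose that the verdicts on $\mathcal A_1$ yield a set $G\subseteq\mathcal A$ with $\mathbb E|G\triangle\mathcal A^+|\le e$. The verdicts on $G\cap\mathcal A_2$ are still fresh, and their spread is at most $|G\setminus\mathcal A^+|$. Apply Theorem 1(b) to this list, with $\theta=\gamma/2$ and failure probability $\eta/2$. Then exchange the two halves, and return the union of the two outputs. This cleaner is $\eta$-sound and has loss $O(e/\gamma+n\ell^5/\gamma^5)$.

To find $G$, let $c_x=y_x-\alpha-\gamma/2$ for $x\in\mathcal A_1$, and $c_x=0$ otherwise. These variables are independent, and each ranges over an interval of length $1$. The mean $\bar c_x$ is at least $\gamma/4$ for true $x$ and at most $-\gamma/4$ for false $x$.

(a) Consider the sets that consist of all candidates whose vectors lie in the span of some $2n$ or fewer candidate vectors. There are at most $(m+1)^{2n}$ such sets, and $\mathcal A^+$ is one of them by Proposition 2. Let $G$ maximise $\sum_{x\in G}c_x$ among them. By Hoeffding's inequality, a set that differs from $\mathcal A^+$ in $t$ candidates scores at least as well as $\mathcal A^+$ with probability at most $\exp(-t\gamma^2/8)$. A union bound gives $e=O(n\ell/\gamma^2)$.

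(b) This step follows Guédon and Vershynin [2016]. Consider the positive semidefinite matrices $Z$ indexed by ordered pairs of concepts, with unit diagonal and non-negative entries. For $x=(A\triangleright B::C\triangleright D)$, let $Z_x$ be the entry in row $(A,C)$ and column $(B,D)$. By Proposition 1, the truth of $x$ defines an equivalence relation between $(A,C)$ and $(B,D)$. Its $0/1$ matrix $Z^*$ is therefore one of these matrices.

By Grothendieck's inequality, every such $Z$ satisfies
$$\Big|\sum_x(c_x-\bar c_x)Z_x\Big|\le\Gamma:=2\max_{s,t\in\{\pm1\}^{n^2}}\sum_x(c_x-\bar c_x)\,s_{(A,C)}\,t_{(B,D)}.$$
Hoeffding's inequality and a union bound give $\mathbb E\Gamma=O(n\sqrt m)$. Use semidefinite programming to find a $Z$ that maximises $\sum_xc_xZ_x$ up to an additive error of $1$. Then
$$\frac\gamma4\sum_x|Z_x^*-Z_x|\le\sum_x\bar c_x(Z^*_x-Z_x)\le1+2\Gamma.$$
Putting each $x$ into $G$ with probability $Z_x$ gives $e=O(n\sqrt m/\gamma)$. ∎

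### Proof of Theorem 3

We use interpretations with a single domain, built as in Appendix B. In these, $A\triangleright B::C\triangleright D$ holds iff $\varphi(A)=\varphi(B)$ and $\varphi(C)=\varphi(D)$.

(a) We hide the unknown clique among cliques of our own, an idea due to Kothari et al. [2023]. Let the input graph have $k$ vertices, and let $s=\lfloor k^{1/2-\varepsilon}\rfloor$. Add $\lfloor k/s\rfloor$ disjoint $s$-cliques on new vertices, decide all other new edges by fair coins, and permute the vertices at random. Call the result a *block*. Generate further blocks in the same way from graphs in which we plant the clique ourselves, until there are $\lceil k^{1/c-1}\rceil$ blocks, and shuffle them.

Take a concept name $A_i$ for each vertex. For all $i<j$ in a common block, take the candidate $A_i\triangleright A_j::A_i\triangleright A_j$, and accept it iff $i$ and $j$ are adjacent. In the intended interpretation, two names have the same features iff they lie in the same planted or added clique. Whether or not the input has a planted clique, this is a uniform $(\frac12,\frac12)$-oracle.

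We have $n=\Theta(k^{1/c})$ and $m=\Theta(nk)=\Theta(n^{1+c})$. The number of true candidates is $\Theta(ns)=\Theta(\sqrt{mn}\,k^{-\varepsilon})$. Since $mn=\Omega(k^3)$, a loss of $O((mn)^{1/2-\varepsilon})$ is a vanishing fraction of this number.

Our test reports a clique iff $\mathcal B$ contains a candidate with both vertices in the input graph. If no clique was planted, all such candidates are false, so this happens with probability at most $\frac1{10}$. If one was planted, it is exchangeable with the other cliques. The expected fraction of its candidates that are lost is then $o(1)$, so the test reports it with probability $1-o(1)$.

(b) Take a name $A_i$ for each variable. An equation in the variables $i_1,\dots,i_4$ gives the candidate $A_{i_1}\triangleright A_{i_2}::A_{i_3}\triangleright A_{i_4}$, which we accept iff the right-hand side is $0$.

If the right-hand sides are random, let all names have different feature sets. Every candidate is then false and has rate $\frac13$. So $\mathcal B\ne\emptyset$ with probability at most $\frac1{10}$.

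If an assignment was planted, put $\varphi(A_i)=\emptyset$ when variable $i$ has value $0$, and $\varphi(A_i)=\{f_i\}$ otherwise. A candidate is true iff its four variables all have value $0$. A sum of $0,1,2,3$ or $4$ random signs vanishes modulo $3$ with probability $1,0,\frac12,\frac14$ or $\frac38$, respectively. Given the assignment and the list, the verdicts are therefore independent, with rate $\frac23$ for true candidates and at most $\frac5{12}$ for false ones. With probability $1-o(1)$, at least $m/100$ candidates are true. A loss of $o(m)$ would thus give $\mathcal B\neq\emptyset$ with probability $1-o(1)$, which distinguishes the two cases. ∎

### Proof of Theorem 4

For each case, Appendix B gives an interpretation $\mathfrak I_0$ in which all candidates are true and, for each candidate $x$, an interpretation $\mathfrak I_x$ in which only $x$ is false. The verdict distributions under $\mathfrak I_0$ and $\mathfrak I_x$ differ only at $x$. Every outcome is therefore at most twice as likely under $\mathfrak I_0$ as under $\mathfrak I_x$. By soundness,
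$$\Pr\nolimits_{\mathfrak I_0}[x\in\mathcal B]\le2\Pr\nolimits_{\mathfrak I_x}[x\in\mathcal B]\le2\eta.$$
Summing over $x$ shows that the loss under $\mathfrak I_0$ is at least $(1-2\eta)m$. ∎

## B Counterexamples

We specify an interpretation by its domains, its bijections, and a proper subset $\varphi(A)\subset\mathcal F$ for each concept name, which is empty unless stated otherwise. Only $\mathcal F$ is forbidden. The individuals are the proper subsets of $\mathcal F$, and $\pi$ is the identity. A name $A$ contains the individuals that include $\varphi(A)$, and every role is the identity relation.

By induction, every concept then consists of the individuals that include some fixed feature set. So all concepts are natural, and all roles are intra-domain with $\kappa_r$ the identity. When there is a single domain, Condition 5 is vacuous, and we add one unused feature to keep the prescribed sets proper.

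**Example 3** (Theorem 4(a)). Take $n/4$ candidates on disjoint sets of names, and a single domain. If all feature sets are empty, all candidates are true. Giving one name a feature falsifies exactly the candidate in which it occurs.

**Example 4** (Theorem 4(b)). Take the candidates $A_i\triangleright B_i::C_j\triangleright D_j$ for $1\le i,j\le n/4$. Let $\mathcal F_1=\{f_1,g_1\}$ and $\mathcal F_2=\{f_2,g_2\}$ be analogous, with $\sigma_{(1,2)}(f_1)=f_2$ and $\sigma_{(1,2)}(g_1)=g_2$. For a concept with features in both domains, (1) allows only two translations: the identity and the swap $\sigma_{\{(1,2),(2,1)\}}$.

If every name has the features $\{f_1,f_2\}$, both translations witness every candidate. To falsify the candidate $(i,j)$, change four names:
$$\varphi(A_i)=\varphi(B_i)=\varphi(C_j)=\{f_1,g_2\},\qquad\varphi(D_j)=\{f_2,g_1\}.$$
Now $\mu(A_i,B_i)$ contains only the identity, and $\mu(C_j,D_j)$ contains only the swap. Every other candidate involves an unchanged pair and remains true.

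**Example 5** (Theorem 4(c)). Take the candidates $B_j\sqsubseteq A_i\bowtie C_l$ for $1\le i,j,l\le n/3$, and a single domain. Such a candidate is true iff $\varphi(A_i)\cap\varphi(C_l)\subseteq\varphi(B_j)$, so all are true when the feature sets are empty. Now give one feature $f$ to $A_i$, to $C_l$, and to every $B_{j'}$ with $j'\ne j$. This falsifies exactly the candidate $(i,j,l)$.
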